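\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Ha}{\mathcal H^1}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The continuum limit of the discrete Potts model in planar tomography: near-isotropic finite differences are inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Potts model is used to reconstruct and segment tomographic images in a single step. It is commonly discretized by counting nonzero differences along several lattice directions. We determine the $\Gamma$-limit of this discretization under grid refinement, for complete planar Radon data and unconstrained gray values. The limit contains an additional $L^1$ term whose weight depends on the lattice. For every neighborhood system of anisotropy at most $9/8$, including the standard diagonal and knight-move systems, the discretization is inconsistent for an open dense set of data. For such data the discrete minima converge to a value below the continuous infimum, and no cluster point of global discrete minimizers solves the continuous problem, even in a relaxed sense. At anisotropy $1+\varepsilon$ the largest possible $L^1$ weight has order $\varepsilon^{1/8}$, so the regularization disappears in the isotropic limit. A vanishing quadratic penalty restores consistency if its weight is large compared with the pixel size. For the two standard systems we also give a noise-free counterexample with any number $N\ge3$ of equispaced views.
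\end{abstract}

\noindent{\it Keywords}: Potts model, piecewise constant Mumford--Shah model, Radon transform, finite differences, $\Gamma$-convergence, relaxation.

\noindent{\it AMS subject classifications}: 49J45, 44A12, 65R32, 94A08.

\section{Introduction}

Many objects examined by tomography consist of a few homogeneous materials, and the interfaces between them are the information of interest. The Potts model, or piecewise constant Mumford--Shah model, estimates these interfaces directly from a sinogram $f$ by minimizing
\begin{equation}\label{eq:cont}
\|Ru-f\|^2+\gamma\cdot(\text{length of the jump set of }u)
\end{equation}
over piecewise constant images $u$. Here $R$ is the Radon transform and $\gamma>0$. Storath, Weinmann, Frikel and Unser \cite{SWFU}, and Kiefer, Storath and Weinmann \cite{KSW}, developed algorithms for the discrete problem
\begin{equation}\label{eq:disc}
\|Ru-f\|^2+\gamma h\sum_{s=1}^S\omega_s\|\nabla_{a_s}u\|_0\to\min .
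\end{equation}
The second term counts nonzero differences in the lattice directions $a_s$, and we have made the pixel size $h$ explicit. This form splits into univariate Potts problems, and it requires no prior information on the gray values. Diagonal and knight-move directions are included so that the count approximates Euclidean length.

The reason for minimizing \eqref{eq:disc} is that it should approximate \eqref{eq:cont} on fine grids, with length measured in a slightly anisotropic norm. We show that this fails for the standard near-isotropic systems. A weighted count which measures long edges accurately charges too little for a single pixel. For Radon data, a cloud of about $1/h$ pixels of height about $1/h$ has bounded energy, so this error survives in the limit.

\paragraph{Existing results on the continuous problem and its discretization.}
For direct measurements, Chambolle \cite{Ch95,Ch99} proved $\Gamma$-convergence of finite difference Mumford--Shah energies. Near-isotropic weights were derived in \cite{Ch99,BK,SWFU}. For indirect measurements, the analysis of \eqref{eq:cont} in \cite{RR07,RR10,KR,JMP} uses pointwise bounds or an additional norm penalty, which exclude the pixel clouds above. Without such restrictions minimizers can fail to exist for some operators \cite{FMS,SWD}. The convergence theory in \cite{KSW} concerns a fixed grid. We know of no earlier result on the limit $h\to0$ of \eqref{eq:disc}.

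Extra terms generated by small inclusions of critical size go back to Cioranescu and Murat \cite{CM}. The results closest to our limit formula are the low-density limits of Ohta--Kawasaki and liquid drop energies \cite{GMS,KMN}, where droplets produce a term proportional to their mass. There the unknown takes two prescribed values. In our setting it takes arbitrarily many values of either sign, and no droplet scale is prescribed. We borrow the averaging over translated squares from Conlon, Lieb and Yau \cite{CLY}, and the strategy of an energy decay argument from De Giorgi, Carriero and Leaci \cite{DCL}.

\paragraph{Contributions.}
All results concern global minimizers in the plane, for fixed $f$ and $\gamma$. For complete data, \emph{(i)} we identify the $\Gamma$-limit of \eqref{eq:disc}; \emph{(ii)} we characterize consistency and show that it is incompatible with near-isotropy; \emph{(iii)} we give a consistent modification.

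Concerning \emph{(i)}, the limit splits an image into a piecewise constant part, which pays for its jumps, and a remainder, which pays a multiple of its $L^1$ norm. The relaxation of \eqref{eq:cont} has the same form, with a possibly larger multiple.

Concerning \emph{(ii)}, a neighborhood system is either consistent for all data or inconsistent for an open dense set of data. The nearest neighbor system is of the first kind. Every system of anisotropy at most $9/8$ is of the second kind. We also find the sharp rate at which regularization is lost as the anisotropy tends to one. For the diagonal and knight-move systems, an example shows that the failure also occurs with $N\ge3$ equispaced views.

Concerning \emph{(iii)}, it suffices to add $\alpha_h\|u\|_2^2$ with $h\ll\alpha_h\ll1$. Weights $\alpha_h\ll h$ do not change the limit.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} introduces the functionals. Section~\ref{sec:analysis} states and proves the results for complete data. Section~\ref{sec:example} contains the example, and Section~\ref{sec:concl} concludes.

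\section{The discrete Potts problem and its limit functional}\label{sec:model}

\subsection{Discretization}

Let $\Omega=(0,1)^2$. Images are extended by zero outside $\Omega$. We identify $\theta\in[0,\pi)$ with a unit vector and put $Ru(\theta,s)=\int u(s\theta+t\theta^\perp)\,dt$. The data space is $Y=L^2([0,\pi)\times\R)$. For compactly supported $u\in L^2$, the Fourier slice theorem gives
\begin{equation}\label{eq:I}
I(u):=\|Ru\|^2=\frac1{2\pi}\int\frac{|\hat u(\xi)|^2}{|\xi|}\,d\xi=\iint\frac{u(x)u(y)}{|x-y|}\,dx\,dy .
\end{equation}
The Fourier integral defines $I$ for compactly supported distributions, and $I(\cdot,\cdot)$ denotes the bilinear form. Let $\X$ be the Hilbert space of elements of $H^{-1/2}(\R^2)$ supported in $\overline\Omega$, with norm $I^{1/2}$. Then $L^2(\Omega)$ is dense in $\X$ and $R:\X\to Y$ is an isometry. For a measure, $\|\cdot\|_1$ is the total variation norm.

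A \emph{neighborhood system} consists of pairwise nonparallel vectors $a_1,\dots,a_S\in\Z^2$, with $a_1=(1,0)$ and $a_2=(0,1)$, and of weights $\omega_s>0$. Put
\[
\varphi(\nu)=\sum_s\omega_s|a_s\cdot\nu|,\qquad E=\max_{|\nu|=1}\varphi(\nu).
\]
After changing $\gamma$, we may and do assume $\min_{|\nu|=1}\varphi(\nu)=1$. As in \cite{Ch99,SWFU}, $E$ measures the \emph{anisotropy}. The three systems of \cite{SWFU,KSW} are as follows.
\begin{center}
\begin{tabular}{llcc}
system&further directions&$E$&$\sum_s\omega_s$\\\hline
nearest neighbor&none&$\sqrt2$&$2$\\
diagonal&$(1,\pm1)$&$1.08\ldots$&$\sqrt2$\\
knight-move&$(1,\pm1),(1,\pm2),(2,\pm1)$&$1.02\ldots$&$1.05\ldots$
\end{tabular}
\end{center}

For $1/h\in\mathbb N$, let $\X_h$ be the space of functions on $\Omega$ which take a constant value $u_x$ on each pixel $h(x+[0,1)^2)$. Put
\[
J_h(u)=h\sum_s\omega_s\,\#\{x:u_{x+a_s}\ne u_x\},\qquad P_h(u)=\|Ru-f\|^2+\gamma J_h(u),
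\]
where both pixels of a pair must lie in the image. Minimizing $P_h$ amounts to finitely many least squares problems, so a minimizer exists.

For open $U$, let $\PC(U)$ be the set of measurable functions with countably many level sets $D_j$ such that $\sum_j\Per(D_j;U)<\infty$. Write $\Sigma_u$ for the jump set and $\nu$ for its normal, and put
\begin{equation}\label{eq:J}
J(u;B)=\int_{\Sigma_u\cap B}\varphi(\nu)\,d\Ha=\frac12\sum_{j,s}\omega_s|\partial_{a_s}\one_{D_j}|(B),\qquad J(u)=J(u;\Omega).
\end{equation}
We use the standard slicing, trace and isoperimetric properties of sets of finite perimeter \cite{AFP}. The continuous Potts functional, with the same anisotropy as the discrete one, is
\[
P(u)=\|Ru-f\|^2+\gamma J(u),\qquad u\in\PC(\Omega)\cap L^2(\Omega).
\]
Both $P_h$ and $P$ equal $+\infty$ elsewhere in $\X$. We write $\bar J_h$ and $\bar J$ when jumps are counted in the whole plane.

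\subsection{Derivation of the limit functional}

Let $w$ be a compactly supported piecewise constant pattern of integral one. Shrink it by a factor $r$, and distribute a mass $m$ among $t/r$ scattered copies. As $r\to0$, the copies contribute $m^2I(w)/t$ to the data term through their self-interaction, and $\gamma t\bar J(w)$ to the jump term. The best $t$ gives the cost $2|m|(\gamma I(w)\bar J(w))^{1/2}$, which is linear in $|m|$. This suggests the constants
\begin{equation}\label{eq:kappa}
\kappa_d=\inf_w\frac{I(w)\bar J_1(w)}{(\int w)^2},\qquad
\kappa_c=\inf_w\frac{I(w)\bar J(w)}{(\int w)^2}.
\end{equation}
The first infimum is over functions constant on unit pixels, and the second is over $\PC(\R^2)\cap L^2$. In both, $w$ has compact support and nonzero integral. Put $\lambda_d=2\sqrt{\gamma\kappa_d}$ and $\lambda_c=2\sqrt{\gamma\kappa_c}$. The quotients are scale invariant. Hence, for pixel functions of any pixel size and for continuous-domain patterns respectively,
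\begin{equation}\label{eq:cell}
\lambda_d\Big|\int w\Big|\le I(w)+\gamma\bar J_h(w),\qquad
\lambda_c\Big|\int w\Big|\le I(w)+\gamma\bar J(w).
\end{equation}
For $i\in\{d,c\}$ and a finite measure $u\in\X$, define
\begin{equation}\label{eq:F}
G_i(u)=\min_{v\in\PC(\Omega)\cap L^1}\big\{\gamma J(v)+\lambda_i\|u-v\|_1\big\},\qquad
F_i(u)=\|Ru-f\|^2+G_i(u).
\end{equation}
For all other $u\in\X$, put $F_i(u)=+\infty$. The minimum is attained, as we note after Lemma~\ref{lem:basic}.

\section{Analysis}\label{sec:analysis}

\subsection{Analytic results}

We use sequential $\Gamma$-convergence in the weak topology of $\X$. Thus $P_h\to F$ means that $\liminf P_h(u_h)\ge F(u)$ whenever $u_h\rightharpoonup u$, and that each $u$ admits such a sequence with $\limsup P_h(u_h)\le F(u)$. A \emph{generalized solution} of the continuous problem is a weak limit of a minimizing sequence of $P$. Every minimizer of $P$ is a generalized solution.

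\begin{theorem}\label{thm:limit}
Fix a neighborhood system, $\gamma>0$ and $f\in Y$.
\begin{enumerate}
\item The functionals $P_h$ $\Gamma$-converge to $F_d$. We have $\min P_h\to\min F_d$. Minimizers of $P_h$ are bounded in $\X$, and their weak cluster points minimize $F_d$.
\item The constant sequence $P$ $\Gamma$-converges to $F_c$. We have $\inf P=\min F_c$, and the generalized solutions are exactly the minimizers of $F_c$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:limit}. The two constants decide whether the discretization is consistent.

\begin{theorem}\label{thm:dich}
Fix a neighborhood system and $\gamma>0$. Then $0<\kappa_d\le\kappa_c$. Let $u_h$ be any minimizers of $P_h$.

If $\kappa_d=\kappa_c$, then for every $f\in Y$ we have $\min P_h\to\inf P$, and every weak cluster point of $(u_h)$ is a generalized solution.

If $\kappa_d<\kappa_c$, there is an open dense set of $f\in Y$ for which
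\begin{enumerate}
\item $\lim_{h\to0}\min P_h<\inf P$;
\item no weak cluster point of $(u_h)$ is a generalized solution;
\item $\liminf_{h\to0}h\|u_h\|_\infty>0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:generic}. The next result, proved in Section~\ref{sec:iso}, places near-isotropic systems in the second case. Put
\[
c_0=I(\one_{[0,1)^2})=4\log(1+\sqrt2)-\tfrac43(\sqrt2-1)=2.9732\ldots
\]

\begin{theorem}\label{thm:iso}
\begin{enumerate}
\item For the nearest neighbor system, $\kappa_d=\kappa_c$.
\item Every system satisfies $\kappa_c\ge\pi^2$ and $\kappa_d\le2c_0\sum_s\omega_s$. If $E\le9/8$, then $\kappa_d<9.76<\kappa_c$.
\item There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1$,
\[
c\,\varepsilon^{1/4}\le\sup\{\kappa_d:\text{ systems with }E\le1+\varepsilon\}\le C\varepsilon^{1/4}.
\]
\item Fix $f$ and $\gamma$. Along any sequence of systems with $E\to1$, the minimizers of $F_d$ converge in $\X$ to the unregularized least squares solution.
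\end{enumerate}
\end{theorem}

Finally, let $P_h^\alpha(u)=P_h(u)+\alpha_h\|u\|_2^2$ with $\alpha_h\ge0$.

\begin{theorem}\label{thm:stab}
Fix a neighborhood system, $\gamma>0$ and $f\in Y$. If $\alpha_h/h\to0$, then $P_h^\alpha$ $\Gamma$-converges to $F_d$. If $\alpha_h\to0$ and $\alpha_h/h\to\infty$, then $P_h^\alpha$ $\Gamma$-converges to $F_c$. In the latter case $\min P_h^\alpha\to\inf P$, and all weak cluster points of minimizers are generalized solutions.
\end{theorem}

The proof is in Section~\ref{sec:stab}. Note that $P_h^\alpha$ is a discrete Potts functional for the operator $u\mapsto(Ru,\sqrt{\alpha_h}\,u)$. The algorithms of \cite{KSW} therefore apply to it unchanged.

Below, $C$ denotes constants which may depend on $\gamma$ and on the system.

\subsection{Estimates for piecewise constant functions}

The \emph{jump measure} of $u\in\PC(\Omega)$ is $J(u;\cdot)$ on $\Omega$. When $u\in\X_h$ is charged by $J_h$, its jump measure is the one with density
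\[
h^{-1}\sum_s\omega_s\one\{y,\,y+ha_s\in\Omega,\ u(y)\ne u(y+ha_s)\}.
\]
This measure has mass $J_h(u)$. Up to a constant, its value on the $2h$-neighborhood of a set $B$ bounds $\Ha(\Sigma_u\cap\Omega\cap B)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $U$ be a disc or a rectangle of aspect ratio at most three, and let $u\in\PC(U)$. If $\Ha(\Sigma_u\cap U)/\operatorname{diam}U$ is small enough, then $u$ has a \emph{majority value} $c$ with $|\{u\ne c\}\cap U|\le C\Ha(\Sigma_u\cap U)^2$.
\item Let $u_n\in\PC(\Omega)$, or $u_n\in\X_{h_n}$ with $h_n\to0$, have jump measures $m_n$ of bounded mass. Along a subsequence, the level sets $D_j^n$, ordered by decreasing area, converge in measure to a partition $(D_j)$ of $\Omega$, and $m_n\overset*\rightharpoonup m$ with
\[
m\ge\tfrac12\textstyle\sum_{j,s}\omega_s|\partial_{a_s}\one_{D_j}|\quad\text{on }\Omega .
\]
The same holds on rectangles converging to a rectangle. If also $\sup\|u_n\|_1<\infty$, we may assume $u_n\to v$ a.e., where $v\in\PC(\Omega)\cap L^1$ and $J(v;\cdot)\le m$.
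\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each level set satisfies $\min(|D_j|,|U\setminus D_j|)\le C\Per(D_j;U)^2$. If none filled more than half of $U$, summation would contradict the smallness assumption. Apply the inequality to the one that does.

(ii) Each $D_j^n$ converges along a diagonal subsequence, by compactness in $BV$. The isoperimetric inequality gives
\[
\textstyle\sum_{j>N}|D_j^n|\le|D_N^n|^{1/2}\sum_j|D_j^n|^{1/2}\le CN^{-1/2},
\]
so the limit is a partition. The derivatives of $\one_{D_j^n}$ along $a_s$, or the corresponding difference quotients, converge to $\partial_{a_s}\one_{D_j}$ as distributions. Their absolute values, weighted by $\omega_s/2$ and summed over $j,s$, equal $m_n$. Lower semicontinuity gives the bound on $m$. Under the $L^1$ bound, the value of $u_n$ on $D_j^n$ is bounded whenever $|D_j|>0$. Pass to convergent values and use Fatou's lemma.
\end{proof}

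Part (ii), with Fatou's lemma applied to the absolutely continuous part of $u-v$, shows that the minimum in \eqref{eq:F} is attained. For $v\in\PC(\Omega)\cap L^1$, let $v^{(N)}$ equal $v$ on its $N$ largest level sets and zero elsewhere. Then $v^{(N)}$ is bounded, $v^{(N)}\to v$ in $L^1$, and $J(v^{(N)})\le J(v)$.

\begin{lemma}\label{lem:crofton}
Let $w\in\PC(\R^2)\cap L^2$ have compact support. For each $\theta$,
\begin{equation}\label{eq:crofton}
|\{s:Rw(\theta,s)\ne0\}|\le\frac12\int_{\Sigma_w}|\nu\cdot\theta^\perp|\,d\Ha .
\end{equation}
Moreover, $\pi^2(\int w)^2\le I(w)\Ha(\Sigma_w)$. In particular, $\kappa_c\ge\pi^2$ and $\kappa_d\ge\pi^2\min(\omega_1,\omega_2)$.
\end{lemma}

\begin{proof}
Almost every line with $Rw\ne0$ crosses $\Sigma_w$ at least twice. The area formula gives \eqref{eq:crofton}. Integrating in $\theta$, we see that $\{Rw\ne0\}$ has measure at most $\Ha(\Sigma_w)$. Apply the Cauchy--Schwarz inequality to $\iint Rw=\pi\int w$.
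\end{proof}

We also need to control $\int|w|$. The next lemma resembles the interpolation inequalities of pattern formation \cite{CO}, but it does not involve the heights of the jumps.

\begin{lemma}\label{lem:L1}
If $w\in\PC(\R^2)\cap L^1$ has compact support and $I(w)<\infty$, then
\[
\|w\|_1^2\le C\,I(w)\,\Ha(\Sigma_w).
\]
\end{lemma}

\begin{proof}
Consider all dyadic squares $Q$ of side $\ell(Q)\le2^{j_0}$, where $2^{j_0}$ exceeds the diameter of the support. Translate this grid uniformly at random, and put $T=\sum_Q(\int_Qw)^2/\ell(Q)$. Plancherel's theorem gives
\[
\mathbb ET\le C\int|\hat w(\xi)|^2\sum_j2^j\min(1,|2^j\xi|^{-2})\,d\xi\le CI(w).
\]
Fix a translation with $T\le CI(w)$.

Let $D=\{w=c\}$, $c\ne0$, have area $V>0$ and perimeter $p$. We use the relative isoperimetric inequality
\begin{equation}\label{eq:reliso}
\min(|Q\cap D|,|Q\setminus D|)\le C_0\,\ell(Q)\Per(D;\operatorname{int}Q),\qquad C_0\ge1.
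\end{equation}
Choose a dyadic $\ell$ with $V/64<C_0\ell p\le V/32$. Let $\mathcal Q$ consist of the squares of side $\ell$ with $|Q\setminus D|\le|Q|/8$. Let $\mathcal B$ consist of their maximal dyadic subsquares $B$ with $|B\setminus D|>|B|/8$. Maximality gives $|B\setminus D|\le|B|/2$.

By \eqref{eq:reliso}, each of the sets $D\setminus\bigcup\mathcal Q$ and $\bigcup\mathcal B$ has area at most $8C_0\ell p\le V/4$. The set $\bigcup\mathcal Q\setminus\bigcup\mathcal B$ therefore has area at least $V/2$. By Lebesgue differentiation it lies in $D$ up to a null set. Hence
\[
|c|V\le2\sum_{Q\in\mathcal Q\cup\mathcal B}\Big|\int_Qw\Big|.
\]
Further, $\sum_{\mathcal Q}\ell(Q)\le2V/\ell\le Cp$, and \eqref{eq:reliso} gives $\sum_{\mathcal B}\ell(B)\le8C_0p$. Every selected square is at least half filled by $D$, so it is selected for at most two level sets. Summing over $c$ and applying the Cauchy--Schwarz inequality gives $\|w\|_1^2\le CT\Ha(\Sigma_w)$.
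\end{proof}

The last preparation is a classical capacity argument.

\begin{lemma}\label{lem:null}
If $u\in\X$ is a finite measure, then $|u|$ vanishes on Borel sets of finite $\Ha$ measure.
\end{lemma}

\begin{proof}
By inner regularity it suffices to show $u(K)=0$ for compact $K$ with $\Ha(K)<\infty$. Cover $K$ by finitely many discs centered in $K$, with radii $r_i\le\delta$ and $\sum r_i$ bounded independently of $\delta$. Let $\chi_\delta$ be the maximum of the standard Lipschitz cutoffs which equal one on these discs and vanish outside their doubles. Its squared $H^{1/2}$ seminorm is at most $C\sum r_i$. As $\delta\to0$, the functions $\chi_\delta$ tend to zero weakly in $H^{1/2}$, and to $\one_K$ pointwise and boundedly. Thus $u(K)=\lim\int\chi_\delta\,du=0$.
\end{proof}

\subsection{The continuum limit}\label{sec:limit}

\begin{proposition}\label{prop:lower}
Let $u_n\rightharpoonup u$ in $\X$ and $h_n\to0$. Then
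\[
\liminf P_{h_n}(u_n)\ge F_d(u),\qquad\liminf P(u_n)\ge F_c(u).
\]
\end{proposition}

\begin{proof}
We treat both cases together and write $\lambda$ for the relevant constant. Pass to a subsequence along which the energies converge to the lower limit, assumed finite. Extension by zero adds jumps of length at most four, so Lemma~\ref{lem:L1} bounds $\|u_n\|_1$. Thus $u$ is a finite measure. Take $v$ and $m$ from Lemma~\ref{lem:basic}. We may also assume
\[
|u_n|\,dx+m_n\overset*\rightharpoonup\zeta,\qquad I(u_n-u)\to\Delta .
\]
The energies then converge to $\|Ru-f\|^2+\Delta+\gamma m(\overline\Omega)$. Put $\mu=u-v$. We claim that
\begin{equation}\label{eq:claim}
\lambda|\mu|(U)\le\Delta+\gamma m(U)\qquad\text{for every open }U\subset\Omega .
\end{equation}
This suffices. Indeed, take $U=\Omega\setminus K$ with $K\subset\Sigma_v\cap\Omega$ compact. Lemma~\ref{lem:null} gives $|\mu|(U)=\|\mu\|_1$, and $m(K)\ge J(v;K)$. Letting $K$ exhaust the jump set yields $\gamma J(v)+\lambda\|\mu\|_1\le\Delta+\gamma m(\overline\Omega)$. We prove \eqref{eq:claim} in three steps.

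(1) \emph{Localization of $I$.} Let $Q(z)$ be the square of side $\ell$ centered at $z$. In the continuous case put $Q_n(z)=Q(z)$. In the discrete case let $Q_n(z)$ be the union of the pixels with center in $Q(z)$. We show that
\begin{equation}\label{eq:local}
\lim_n\ell^{-2}\int I(u_n\one_{Q_n(z)})\,dz=\Delta+I_\ell(u),\qquad\text{where }\lim_{\ell\to0}I_\ell(u)=0 .
\end{equation}
Let $\Lambda(x)=(1-|x_1|)_+(1-|x_2|)_+$ and $k(x)=\Lambda(x)/|x|$. In the continuous case, averaging over $z$ multiplies the kernel in \eqref{eq:I} by $\Lambda((x-y)/\ell)$. The result is
\[
I_\ell(u_n):=\frac1{2\pi}\int M(\ell\xi)\frac{|\hat u_n(\xi)|^2}{|\xi|}\,d\xi,\qquad M(\xi)=\frac{|\xi|\hat k(\xi)}{2\pi}.
\]
The function $k-e^{-|x|}/|x|$ belongs to $W^{1,1}(\R^2)$, and $e^{-|x|}/|x|$ has Fourier transform $2\pi(1+|\xi|^2)^{-1/2}$. Hence $M$ is bounded and continuous, $M(0)=0$, and $M\to1$ at infinity. Since $\hat u_n\to\hat u$ locally uniformly, we get $I(u_n)-I_\ell(u_n)\to I(u)-I_\ell(u)$. Also $I(u_n)\to I(u)+\Delta$, and $I_\ell(u)\to0$ by dominated convergence. This proves \eqref{eq:local} in the continuous case.

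In the discrete case, $x$ and $y$ in the argument of $\Lambda$ are replaced by their pixel centers. With $h=h_n$, the error is at most $Ch\ell^{-1}I(|u_n|)$. A fixed fraction of the Fourier energy of a pixel function lies in $[-\pi/h,\pi/h]^2$, so $h\|u_n\|_2^2\le CI(u_n)$. Splitting the kernel at distance $\sqrt h$ gives
\[
I(|u_n|)\le2\pi\sqrt h\,\|u_n\|_2^2+h^{-1/2}\|u_n\|_1^2=O(h^{-1/2}).
\]
The error therefore tends to zero.

(2) \emph{Squares of low density.} Fix a small $\eta>0$ and tile the plane by squares $\tau$ of side $\ell$. Let $\tau^*$ be the closed concentric square of side $3\ell$. Call $\tau$ \emph{good} if $\tau^*\subset U$ and $\zeta(\tau^*)<\eta\ell$. For good $\tau$ and large $n$, the function $u_n$ has a majority value $c_n$ on $\tau^*$, and
\begin{equation}\label{eq:maj}
\limsup_n|\{u_n\ne c_n\}\cap\tau^*|\le C\eta\ell\,\zeta(\tau^*),\qquad
\limsup_n|c_n|\ell^2\le C\zeta(\tau^*).
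\end{equation}
Since $u_n\to v$ a.e., the values $c_n$ converge to a number $c_\tau$. Moreover, $v=c_\tau$ on at least half of $Q(z)$ for every $z\in\tau$.

For $z\in\tau$ we apply \eqref{eq:cell} to $w=(u_n-c_n)\one_{Q_n(z)}$. First,
\[
I(w)\le(1+\sqrt\eta)\,I(u_n\one_{Q_n(z)})+C\eta^{-1/2}c_n^2\ell^3,
\]
and by \eqref{eq:maj} the upper limit of the last term is at most $C\sqrt\eta\,\zeta(\tau^*)$. Second, for a.e.\ $z$ the jump term of $w$ is at most $m_n(Q_n(z))+CT_n(z)$. In the continuous case, $T_n(z)$ is the length of $\{u_n\ne c_n\}\cap\partial Q(z)$. In the discrete case, it is $h^{-1}$ times the area of the part of $\{u_n\ne c_n\}$ within distance $Ch$ of $\partial Q(z)$. In both cases Fubini's theorem gives
\[
\ell^{-2}\int_\tau T_n(z)\,dz\le C\ell^{-1}|\{u_n\ne c_n\}\cap\tau^*| .
\]
Third, $\int w\to u(Q(z))-c_\tau\ell^2$ for a.e.\ $z$. The squares $\tau^*$ have bounded overlap, and the union of the good ones is a compact subset of $U$. Fatou's lemma and \eqref{eq:local} now give
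\begin{equation}\label{eq:good}
\frac\lambda{\ell^2}\sum_{\tau\text{ good}}\int_\tau|u(Q(z))-c_\tau\ell^2|\,dz
\le(1+\sqrt\eta)(\Delta+I_\ell(u))+\gamma m(U)+C\sqrt\eta\,\zeta(\overline\Omega).
\end{equation}

(3) \emph{The limit $\ell\to0$.} Since $v=c_\tau$ on half of $Q(z)$,
\[
\ell^{-2}\sum_{\tau\text{ good}}\int_\tau\int_{Q(z)}|v-c_\tau|\,dx\,dz\le2\sup_{|y|\le2\ell}\|v(\cdot+y)-v\|_1\to0 .
\]
We may thus replace the integrand in \eqref{eq:good} by $|\mu(Q(z))|$. Let $\psi\in C_c(U)$ with $|\psi|\le1$. Then $\ell^{-2}\int\psi(z)\mu(Q(z))\,dz\to\int\psi\,d\mu$. For small $\ell$, the tiles which are not good contribute at most
\[
|\mu|\big(\{x:\zeta(B_{5\ell}(x))\ge\eta\ell\}\big).
\]
The set where $\limsup_{r\to0}\zeta(B_r(x))/r\ge\eta/5$ has finite $\Ha$ measure by the Vitali covering lemma. By Lemma~\ref{lem:null}, this contribution tends to zero. Let $\ell\to0$ and then $\eta\to0$, and take the supremum over $\psi$. This proves \eqref{eq:claim}.
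\end{proof}

For the upper bound we first discretize a fixed image.

\begin{lemma}\label{lem:sample}
For $v\in\PC(\Omega)\cap L^2$ there are $v_h\in\X_h$ with $v_h\to v$ in $L^2$ and $\limsup J_h(v_h)\le J(v)$. Consequently, $\kappa_d\le\kappa_c$.
\end{lemma}

\begin{proof}
Give pixel $x$ the value $v(h(x+t))$, with one random $t$ uniform in $[0,1)^2$. The translation estimate for each $\one_{D_j}$ on the convex set $\Omega$, together with \eqref{eq:J}, gives $\mathbb EJ_h(v_h)\le J(v)$. Continuity of translations in $L^2$ gives $\mathbb E\|v_h-v\|_2^2\le\delta_h$ with $0<\delta_h\to0$. Choose $t$ for which $J_h(v_h)+\delta_h^{-1/2}\|v_h-v\|_2^2$ is at most its mean. For the last assertion, apply this to a pattern scaled to have compact support in $\Omega$.
\end{proof}

Sequences of bounded energy are bounded in $\X$, and the weak topology is metrizable on bounded sets. We may therefore use diagonal arguments.

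\begin{proposition}\label{prop:upper}
Let $u\in\X$ and $\alpha_h/h\to0$. There are $u_h\rightharpoonup u$ with $\limsup P_h^\alpha(u_h)\le F_d(u)$, and there are $u_h\rightharpoonup u$ with $\limsup P(u_h)\le F_c(u)$.
\end{proposition}

\begin{proof}
We may assume that $u$ is a finite measure. Let $v$ be optimal in \eqref{eq:F}. Contracting $u-v^{(N)}$ towards the center of $\Omega$ and mollifying approximates it in $\X$ without increasing its total variation. It therefore suffices to treat $u=v+g$, with $v\in\PC(\Omega)$ bounded and $0\ne g\in C_c^\infty(\Omega)$, and to reach the value $\|Ru-f\|^2+\gamma J(v)+\lambda_i\|g\|_1$.

Consider the discrete case. Take a pixel pattern $w$ of integral one, and put $w_h=h^{-2}w(\cdot/h)$ and $n=\lceil t/h\rceil$ with $t>0$. Draw independent points $y_1,\dots,y_n$ with density $|g|/\|g\|_1$. Let $y_k^h$ be the lower left corner of the pixel containing $y_k$, and set
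\[
\Xi=\frac{\|g\|_1}n\sum_{k=1}^n\operatorname{sign}g(y_k)\,w_h(\cdot-y_k^h).
\]
For small $h$ we have $\Xi\in\X_h$. Further, $\mathbb E\Xi\to g$ in $L^2$ and $J_h(\Xi)\le nh\bar J_1(w)$. Independence gives
\[
\mathbb EI(\Xi-\mathbb E\Xi)\le\frac{\|g\|_1^2I(w)}t,\qquad
\mathbb E\|\Xi\|_2^2=O(h^{-1}),\qquad
\mathbb E\|\Xi-\mathbb E\Xi\|_{H^{-2}}^2=O(h).
\]
With $v_h$ from Lemma~\ref{lem:sample}, subadditivity of $J_h$ yields
\begin{equation}\label{eq:upper}
\limsup_h\mathbb EP_h^\alpha(v_h+\Xi)\le\|Ru-f\|^2+\gamma J(v)+\frac{\|g\|_1^2I(w)}t+\gamma t\bar J_1(w).
\end{equation}
Choose a realization for which $P_h^\alpha(v_h+\Xi)+h^{-1/2}\|\Xi-\mathbb E\Xi\|_{H^{-2}}^2$ is at most its mean. The resulting sequence $v_h+\Xi$ obeys the bound \eqref{eq:upper}. It is bounded in $\X$ and tends to $u$ in $H^{-2}$, hence weakly in $\X$. Optimize over $t$ and $w$.

In the continuous case, use a pattern from the definition of $\kappa_c$ and take $y_k^h=y_k$ and $v_h=v$.
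\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Propositions~\ref{prop:lower} and~\ref{prop:upper} give both $\Gamma$-limits. Sequences of bounded energy are weakly precompact, which gives the assertions on minima and minimizers. Conversely, a recovery sequence for a minimizer of $F_c$ is a minimizing sequence of $P$.
\end{proof}

We record one consequence of the construction. Suppose $w\in\PC(\Omega)\cap L^1\cap\X$ vanishes near $\partial\Omega$. Carry out the continuous construction for $u=w$ and $f=0$, with the truncations $w^{(N)}$ as piecewise constant parts. The approximants vanish near $\partial\Omega$ and satisfy \eqref{eq:cell}. In the limit we obtain
\begin{equation}\label{eq:cell2}
\lambda_c\Big|\int w\Big|\le I(w)+\gamma J(w),
\end{equation}
without assuming $w\in L^2$.

\subsection{The stabilized discretization}\label{sec:stab}

We need a comparison between discrete and continuous jump terms which is uniform over all images.

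\begin{lemma}\label{lem:coarse}
For each $\delta>0$ there is $C_\delta$ with the following property. For all sufficiently small $h$ and all $u\in\X_h$, some $v\in\PC(\Omega)$ with finitely many values satisfies
\[
J(v)\le(1+\delta)J_h(u),\qquad\|u-v\|_1\le C_\delta\,(hJ_h(u))^{1/2}\|u\|_2 .
\]
\end{lemma}

\begin{proof}
We work with unit pixels until the last step. Let $\eta$ be the reciprocal of a large integer.

(1) The following holds for all large $L$. Let $Q$ be a rectangle of pixels with sides in $[L,3L]$, and let $u$ have discrete jump term $j_Q$ within $Q$. Then there is $v_Q\in\PC(Q)$, taking only values of $u|_Q$, with
\begin{equation}\label{eq:localrep}
J(v_Q;\operatorname{int}Q)\le(1+\eta)j_Q,\qquad|\{v_Q\ne u\}|\le\eta^2Lj_Q .
\end{equation}
If $j_Q/L\ge9\eta^{-2}$, any constant value of $u$ works. If $j_Q/L\le c\eta^2$ with $c$ small, the majority value works. A sequence of counterexamples with $L\to\infty$ would thus have a subsequence with $j_Q/L\to j\in(0,\infty)$. Rescale by $1/L$ and apply Lemma~\ref{lem:basic}(ii). The level sets converge to a partition of a limit rectangle, with weighted interface length at most $j$. Keep finitely many of its sets, and merge the others, of arbitrarily small total area, into the first. Map this partition affinely onto $Q$ and assign the corresponding values of $u$. Far along the sequence this satisfies \eqref{eq:localrep}, a contradiction.

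(2) Fix such an $L$ with $\eta L\in\mathbb N$, and let the image have side $n\ge4L$. Cut each coordinate at those points of a residue class modulo $L$ which lie in $[L,n-L]$. Enlarge each resulting rectangle by $\eta L$ upwards and to the right, within the image, and call the enlarged rectangles $Q$. A pixel lies in at most four of them. For random residue classes, it lies in more than one with probability at most $2\eta$. Hence some choice gives $\sum_Qj_Q\le(1+C\eta)J_1(u)$.

Now shift all interior cuts by $t\in(0,\eta L)$. On each cell, let $v$ be the corresponding $v_Q$. Across a cut, $v$ can jump only where one of the two adjacent functions $v_Q$ differs from $u$. Averaged over $t$, these jumps cost at most
\[
\frac C{\eta L}\sum_Q|\{v_Q\ne u\}|\le C\eta J_1(u).
\]
Thus $J(v)\le(1+C\eta)J_1(u)$ for some $t$.

(3) Return to pixel size $h$. We have $v_Q=u$ except on at most $CJ_h(u)/h$ rectangles. On each of these,
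\[
\|u-v_Q\|_{L^1(Q)}\le18L^2h^2\max_Q|u|\le18L^2h\|u\|_{L^2(Q)}.
\]
Sum with the Cauchy--Schwarz inequality, and choose $\eta$ with $C\eta\le\delta$.
\end{proof}

Using this $v$ in \eqref{eq:F} and letting $\delta\to0$, we obtain the implication
\begin{equation}\label{eq:nospike}
\sup_hP_h(u_h)<\infty,\quad h\|u_h\|_2^2\to0\quad\Longrightarrow\quad\liminf P_h(u_h)\ge\liminf F_c(u_h).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The case $\alpha_h/h\to0$ follows from Propositions~\ref{prop:lower} and~\ref{prop:upper}. Let $\alpha_h\to0$ and $\alpha_h/h\to\infty$. Bounded energy then implies $h\|u_h\|_2^2\to0$. The lower bound follows from \eqref{eq:nospike}, because the $\Gamma$-limit $F_c$ is sequentially weakly lower semicontinuous. By Lemma~\ref{lem:sample}, every $v\in\PC(\Omega)\cap L^2$ is the limit of a sequence with $\limsup P_h^\alpha(v_h)\le P(v)$. Theorem~\ref{thm:limit}(ii) and a diagonal argument give the upper bound. The assertions on minimizers follow as before.
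\end{proof}

\subsection{Inconsistency for generic data}\label{sec:generic}

In the next two lemmas we assume $\lambda_d<\lambda_c$. They show that a common minimizer of $F_d$ and $F_c$ has too little fine structure to fit generic data.

\begin{lemma}\label{lem:common}
If $u$ minimizes both $F_d$ and $F_c$, then $u\in\PC(\Omega)\cap L^1$ and $G_d(u)=G_c(u)=\gamma J(u)$. Thus a common minimizer exists if and only if $\min F_d=\min F_c$.
\end{lemma}

\begin{proof}
Put $\Phi(z)=2\langle f-Ru,Rz\rangle$. For a finite measure $z\in\X$ and $t>0$ we have $G_d(u+tz)\le G_d(u)+t\lambda_d\|z\|_1$. Minimality gives
\begin{equation}\label{eq:dual}
\Phi(z)\le\lambda_d\|z\|_1 .
\end{equation}
Let $v$ be optimal for $G_c(u)$. For $0<t<1$, the competitor $(1-t)v+tv^{(N)}$ shows that
\[
G_c\big(u-t(u-v^{(N)})\big)\le G_c(u)-t\lambda_c\|u-v\|_1 .
\]
Hence $\lambda_c\|u-v\|_1\le\Phi(u-v^{(N)})\le\lambda_d\|u-v^{(N)}\|_1$. Letting $N\to\infty$ gives $u=v$.

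It follows that $G_c(tu)\le\gamma J(u)=G_c(u)$ for all $t$, so $\Phi(u)=0$. If $v'$ is optimal for $G_d(u)$, scaling both $u$ and $v'$ by $1-t$ gives $\lambda_d\|u-v'\|_1\le\Phi(u)=0$. This proves the first assertion and the equality of the minima. Conversely, if the minima agree, every minimizer of $F_c$ minimizes $F_d$, since $F_d\le F_c$.
\end{proof}

Let $u$ be a common minimizer, and let $\zeta$ be the sum of $|u|\,dx$ and the length measure on $\Sigma_u\cap\Omega$. Fix $x_0\in\Omega$, write $B_r=B_r(x_0)$, and put
\[
\Theta(\ell)=\int\frac{\ell\,d\zeta(y)}{(\ell+|y-x_0|)^2},\qquad
e(\ell)=\sup_z\frac{|\langle f,Rz\rangle|}{(\ell I(z))^{1/2}} .
\]
The supremum is over nonzero $z\in\X$ with integral zero and support in $\overline{B_{2\ell}}$. Note that $\zeta(B_{4\ell})\le25\ell\,\Theta(\ell)$.

\begin{lemma}\label{lem:decay}
There are $\eta,C>0$, depending only on $\gamma$ and the system, with the following property. If $\overline{B_{2\ell}}\subset\Omega$ and $\Theta(\ell)\le\eta$, then $u$ has a majority value $c$ on $B_{2\ell}$, with $|c|\ell\le C\Theta(\ell)$, and
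\[
\Theta(\ell/16)\le\tfrac12\Theta(\ell)+Ce(\ell)^2+C|c|\ell .
\]
\end{lemma}

\begin{proof}
Write $\Theta=\Theta(\ell)$ and $e=e(\ell)$. Lemma~\ref{lem:basic}(i) provides $c$ with $|\{u\ne c\}\cap B_{2\ell}|\le C\ell^2\Theta^2$. Hence $|c|\ell\le C\Theta$. The radii $r$ for which $\partial B_r$ separates $x$ from $y$ have measure at most $|x-y|$. By averaging, we can therefore choose $B=B_r$ with $r\in(\ell,2\ell)$ and
\begin{equation}\label{eq:cut}
\Ha(\partial B\cap\{u\ne c\})+\int_B\int_{B_{4\ell}\setminus B}\frac{|u(x)||u(y)|}{|x-y|}\,dy\,dx\le C\ell\Theta^2 .
\end{equation}
We exclude the null set of radii for which the traces of $u$ on $\partial B$ differ from its values there.

Let $\bar u$ be the mean of $u$ on $B$, and put
\[
w=(u-c)\one_B,\qquad z=(u-\bar u)\one_B,\qquad\tilde u=u-z .
\]
Then $|\bar u|\ell\le C\Theta$, $\|z\|_1\le C\ell\Theta$ and $I(w-z)\le C\ell\Theta^2$. By \eqref{eq:cut}, the integral of $z(x)\tilde u(y)/|x-y|$ converges absolutely. Mollifying $u=z+\tilde u$ shows that $z,\tilde u\in\X$ and that this integral equals $I(z,\tilde u)$. We claim that
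\[
|I(z,\tilde u)|\le C\ell\Theta^2 .
\]
For the part of $\tilde u$ in $B_{4\ell}$, this follows from \eqref{eq:cut} and from $\int_B|\bar u|/|x-y|\,dx\le C\Theta$. Since $\int z=0$, the remaining part contributes at most
\[
C\|z\|_1\int_{\Omega\setminus B_{4\ell}}\frac{\ell\,|u(y)|}{|y-x_0|^2}\,dy\le C\ell\Theta^2 .
\]

We now compare $u$ with $\tilde u$ in $F_d$. Using $u-w$ as the piecewise constant part of $\tilde u$, we get from \eqref{eq:cut}
\[
G_d(\tilde u)\le\gamma J(u)-\gamma J(w)+\lambda_d\Big|\int w\Big|+C\ell\Theta^2 .
\]
Put $W=I(w)+\gamma J(w)$. By \eqref{eq:cell2}, $\lambda_d|\int w|\le(\lambda_d/\lambda_c)W$. Since $G_d(u)=\gamma J(u)$ and $F_d(u)\le F_d(\tilde u)$,
\[
I(z)+\gamma J(w)\le\frac{\lambda_d}{\lambda_c}W+2e\sqrt{\ell I(z)}+C\ell\Theta^2 .
\]
Here $|I(z)^{1/2}-I(w)^{1/2}|\le C\sqrt\ell\,\Theta$ and $\lambda_d/\lambda_c<1$. Young's inequality therefore gives $W\le C\ell(\Theta^2+e^2)$. Lemma~\ref{lem:L1} gives $\|w\|_1\le CW$, so
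\[
\zeta(B_\ell)\le C\ell(\Theta^2+e^2)+\pi|c|\ell^2 .
\]
Finally, splitting the integral at $\partial B_\ell$ gives $\Theta(\ell/16)\le\Theta/4+16\zeta(B_\ell)/\ell$. The assertion follows for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Lemmas~\ref{lem:crofton} and~\ref{lem:sample} give $0<\kappa_d\le\kappa_c$. The case of equality follows from Theorem~\ref{thm:limit}. Suppose $\kappa_d<\kappa_c$, and put
\[
\mathcal O=\{f\in Y:\min F_d<\min F_c\}.
\]
For $f\in\mathcal O$, assertions (i) and (ii) follow from Theorem~\ref{thm:limit} and Lemma~\ref{lem:common}. Applying \eqref{eq:nospike} to subsequences gives $\liminf h\|u_h\|_2^2>0$. Since $\|u_h\|_1$ is bounded by Lemma~\ref{lem:L1}, assertion (iii) follows. The square roots of both minima are $1$-Lipschitz in $f$, so $\mathcal O$ is open. It remains to prove density.

(1) \emph{A perturbation of the data.} Let $f_0\in C_c^\infty((0,\pi)\times\R)$. Then $g_0=R^*f_0$ is smooth, bounded and Lipschitz. We will choose $\ell_0$ small, then an integer $K$ large, and then an integer $k_0$ large. Put $\ell_j=16^{-j}\ell_0$. Let $\mathcal G$ be a square grid of spacing $4\ell_0$ in $[\frac14,\frac34]^2$. Fix a smooth $\chi$ supported in the unit disc with $\chi(0)=1$, and set
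\[
g_1(y)=K^{-2/3}\sum_{x\in\mathcal G}\ \sum_{k=k_0+1}^{k_0+K}\chi\Big(\frac{y-x}{\ell_k}\Big).
\]
A bump of radius $r$ has $H^{1/2}$ seminorm $C\sqrt r$. By the Riesz representation theorem there is $f_1\in Y$ with $\langle f_1,Rz\rangle=\langle g_1,z\rangle$ for all $z\in\X$, and $\|f_1\|\to0$ as $k_0\to\infty$. It suffices to show that $f=f_0+f_1$ lies in $\mathcal O$ whenever $\|f_1\|\le1$.

Put $g=g_0+g_1$. At each $x_0\in\mathcal G$,
\begin{equation}\label{eq:bumps}
g(x_0)\ge K^{1/3}-\|g_0\|_\infty,\qquad
\sum_{j\ge0}e(\ell_j)^2\le C\big(\ell_0^2\|\nabla g_0\|_\infty^2+K^{-1/3}\big).
\end{equation}
To verify the second bound, observe that a summand $\psi$ of $g$ contributes at most $C\ell\|\nabla\psi\|_\infty$ to $e(\ell)$. This follows by subtracting $\psi(x_0)$ and cutting off at scale $\ell$. It also contributes at most $C\ell^{-1/2}$ times its $H^{1/2}$ seminorm. The $k$th bump at $x_0$ thus contributes at most $CK^{-2/3}4^{-|j-k|}$ to $e(\ell_j)$. Bumps at other grid points contribute nothing. Summation gives \eqref{eq:bumps}.

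(2) \emph{The contradiction.} Suppose $f\notin\mathcal O$, and let $u$ be a common minimizer. Comparison with zero and Lemma~\ref{lem:L1} give $\zeta(\Omega)\le C_1$. Here and below, $C_1$ depends only on $f_0$, $\gamma$ and the system. Averaging over $\mathcal G$, we find $x_0\in\mathcal G$ with
\[
\Theta(\ell_0)\le C_1\ell_0\log(1/\ell_0),\qquad\int\frac{d\zeta(y)}{\ell_0+|y-x_0|}\le C_1 .
\]
Write $\Theta_j=\Theta(\ell_j)$. Decrease $\eta$ in Lemma~\ref{lem:decay} if necessary. By Lemma~\ref{lem:basic}(i), consecutive discs $B_{2\ell_j}$ then have the same majority value as long as $\Theta_j\le\eta$. In that range,
\[
\Theta_{j+1}\le\tfrac12\Theta_j+Ce(\ell_j)^2+C\,16^{-j}\Theta_0 .
\]
For $\ell_0$ small and $K$ large, independently of $k_0$, induction and \eqref{eq:bumps} give $\Theta_j\le\eta$ for all $j$, and $\sum_j\Theta_j\le1$. Decomposing $B_{\ell_0}$ into annuli, we obtain
\[
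\int\frac{|u(y)|}{|y-x_0|}\,dy\le C\sum_j\Theta_j+2\int\frac{d\zeta(y)}{\ell_0+|y-x_0|}\le C_1 .
\]
Apply \eqref{eq:dual} to $z=\one_{B_r}/|B_r|$, which satisfies $\int z(x)/|x-y|\,dx\le C/|y-x_0|$. As $r\to0$, this gives $g(x_0)\le C_1$. For large $K$ this contradicts \eqref{eq:bumps}.
\end{proof}

\subsection{Isotropy versus consistency}\label{sec:iso}

For $0\le\theta\le\pi/4$, the projection of a unit pixel is a trapezoid. Direct integration gives
\begin{equation}\label{eq:pixel}
\int\big(R\one_{[0,1)^2}(\theta,s)\big)^2ds=\frac{\cos\theta-\frac13\sin\theta}{\cos^2\theta}\le1 .
\end{equation}
The other angles follow by symmetry. Integrating in $\theta$ gives the stated value of $c_0$.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
(i) For the nearest neighbor system, $\bar J_1=\bar J$ on pixel functions. Hence $\kappa_c\le\kappa_d$, and Lemma~\ref{lem:sample} gives equality.

(ii) The bound on $\kappa_c$ is in Lemma~\ref{lem:crofton}. A single pixel has $\bar J_1=2\sum_s\omega_s$, which gives the bound on $\kappa_d$. Fix $s$, put $t=\omega_s|a_s|$ and $\tau=a_s/|a_s|$, and let $\nu\perp\tau$ be a unit vector. Convexity of the other summands of $\varphi$ gives
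\[
2E\sqrt{1+t^2}\ge\varphi(\nu+t\tau)+\varphi(\nu-t\tau)\ge2\varphi(\nu)+2t^2\ge2(1+t^2).
\]
Therefore
\begin{equation}\label{eq:atom}
\omega_s|a_s|\le\sqrt{E^2-1}.
\end{equation}
For $s\ge3$ the vector $a_s$ has $\ell^1$ norm at least two. Thus
\[
2E\ge\varphi(a_1)+\varphi(a_2)\ge2\sum_s\omega_s-\omega_1-\omega_2,
\]
and $\sum_s\omega_s\le E+\sqrt{E^2-1}$. If $E\le9/8$, then $\kappa_d\le c_0(9+\sqrt{17})/4<9.76<\pi^2$.

(iii) All constants in this part are absolute. Averaging $\varphi$ over the circle gives $\sum_s\omega_s|a_s|\le\pi E/2$. Together with \eqref{eq:atom}, this gives for $r\ge1$
\[
\sum_s\omega_s\le\sqrt{E^2-1}\sum_{a\in\Z^2,\ 0<|a|\le r}\frac1{|a|}+\frac{\pi E}{2r}\le C(\sqrt\varepsilon\,r+r^{-1}).
\]
The choice $r=\varepsilon^{-1/4}$ proves the upper bound.

For the lower bound, let $r$ be a large even integer, and let $\mathcal V$ be the set of primitive vectors in $\{1,\dots,r\}^2$. The directions in $\mathcal V\cup\{a_1,a_2\}$ are separated by angles of at least $1/(2r^2)$. Add rational directions so that all angular gaps modulo $\pi$ lie in $[1/(2r^2),2/r^2]$. Circumscribe about the unit circle the centrally symmetric polygon with these edge directions. Define $\omega_s$ so that its edges parallel to $a_s$ have length $2\omega_s|a_s|$. The polygon is then the Minkowski sum of the segments $[-\omega_sa_s,\omega_sa_s]$, so its support function is $\varphi$. Consequently
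\[
\min_{|\nu|=1}\varphi(\nu)=1,\qquad E\le\frac1{\cos(r^{-2})}\le1+r^{-4},\qquad\omega_s\ge cr^{-3}\quad\text{for }a_s\in\mathcal V .
\]
Fix $i\in\{1,2\}$ and partition $\{1,\dots,r\}^2$ into pairs $\{a,a+a_i\}$. Primitive vectors have asymptotic density $6/\pi^2>0.6$, so at least $r^2/10$ of these pairs lie in $\mathcal V$. For every finitely supported $w$ on $\Z^2$,
\[
\|\nabla_{a_i}w\|_0\le\|\nabla_aw\|_0+\|\nabla_{a+a_i}w\|_0 .
\]
Summing over these pairs and over $i$ gives $\bar J_1(w)\ge cr^{-1}\Ha(\Sigma_w)$. Lemma~\ref{lem:crofton} now yields $\kappa_d\ge c/r$. Choose $r\ge\varepsilon^{-1/4}$ of order $\varepsilon^{-1/4}$.

(iv) By (iii), $\lambda_d\to0$. For $u\in L^2(\Omega)$ we have $F_d(u)\le\|Ru-f\|^2+\lambda_d\|u\|_1$. By density, $\min F_d\to\|Ru_*-f\|^2$, where $u_*\in\X$ is the least squares solution. Since $F_d(u)\ge\|Ru_*-f\|^2+I(u-u_*)$, the assertion follows.
\end{proof}

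\section{A noise-free example with few views}\label{sec:example}

The experiments in \cite{SWFU,KSW} use few projection angles. Let $\sigma$ be either Lebesgue measure on $[0,\pi)$ or $\frac\pi N\sum_{k=0}^{N-1}\delta_{k\pi/N}$. In this section the data norm in $P$ and $P_h$ is that of $L^2(d\sigma\,ds)$. Discs $B_r$ are centered at the center $x_0$ of $\Omega$.

\begin{theorem}\label{thm:example}
Assume either complete data and $E\le9/8$, or $N\ge3$ views and $\sum_s\omega_s<3/2$. Both cases include the diagonal and knight-move systems. There is $\beta>0$ such that the following holds for all $\gamma>0$ and all sufficiently small $r$. For the data
\[
f=R\Big(\frac{\beta\sqrt\gamma}{2r}\one_{B_r}\Big),
\]
the functional $P$ has a unique minimizer $u_0$, which is constant on $\Omega$, whereas
\[
\limsup_{h\to0}\min P_h<P(u_0).
\]
If $u_h$ minimizes $P_h$, no subsequence of $(Ru_h)$ converges weakly to $Ru_0$.
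\end{theorem}

\begin{proof}
By scaling the gray values, we may assume $\gamma=1$. Put
\[
b=\max_{|\nu|=1}\frac12\int|\nu\cdot\theta^\perp|\,d\sigma,\qquad q=2\|R\one_{[0,1)^2}\|^2\sum_s\omega_s .
\]
For complete data, $b=1$, and $q<\pi^2$ by the proof of Theorem~\ref{thm:iso}(ii). For $N\ge3$ views, $b=\frac{\pi/(2N)}{\sin(\pi/(2N))}\in[\pi/N,\pi/3]$, and $q<3\pi$ by \eqref{eq:pixel}. In both cases we can choose $\beta$ with
\[
q/\pi^2<\beta^2<1/b .
\]
We have $0\le f\le\beta$ and $\|f\|^2\le Cr$. Let $u_0$ be the best constant image and $\rho=f-Ru_0$. Then $|u_0|\le Cr$ and $\rho\perp R\one_\Omega$.

(1) \emph{The continuous problem.} Suppose $P(u)\le\|\rho\|^2$, and write $j=J(u)\le Cr$. Subtract the majority value of $u$ on $\Omega$ to obtain $w$ with $|\{w\ne0\}|\le Cj^2$. The trace inequality for the set $\{w\ne0\}$ gives $\bar J(w)\le Cj$. Since $R\one_\Omega$ is bounded, \eqref{eq:crofton} implies
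\begin{equation}\label{eq:const}
|\langle R\one_\Omega,Rw\rangle|\le C\sqrt j\,\|Rw\| .
\end{equation}
By slicing in polar coordinates, $w$ vanishes a.e.\ on $\partial B_t$ for a set of $t\in(\frac18,\frac14)$ of positive measure. For almost every such $t$, the splitting $w_1=w\one_{B_t}$, $w_2=w-w_1$ creates no new jumps. Thus $\Ha(\Sigma_{w_1})+\Ha(\Sigma_{w_2}\cap\Omega)\le j$.

By \eqref{eq:crofton}, the lines with $Rw_1\ne0$ have measure at most $b\Ha(\Sigma_{w_1})$. Almost every line which meets $B_r$ and has $Rw_2\ne0$ crosses $\Sigma_{w_2}\cap\Omega$. These lines have measure at most
\[
\int_{\Sigma_{w_2}\cap\Omega}\sigma\{\theta:|(x-x_0)\cdot\theta|\le r\}\,d\Ha(x)\le b\Ha(\Sigma_{w_2}\cap\Omega).
\]
Indeed, $|x-x_0|\ge\frac18$ in this integral. For small $r$ the integrand is therefore $O(r)$ for complete data and at most $\pi/N$ for $N$ views. It follows that $|\langle f,Rw\rangle|\le\beta\sqrt{bj}\,\|Rw\|$.

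The difference $u-u_0-w$ is constant on $\Omega$. Minimizing over this constant and using \eqref{eq:const}, we get
\[
0\ge P(u)-\|\rho\|^2\ge(1-Cr)\|Rw\|^2-2(\beta\sqrt b+Cr)\sqrt j\,\|Rw\|+j .
\]
For small $r$ this quadratic form in $(\|Rw\|,\sqrt j)$ is positive definite. Hence $j=0$ and $u=u_0$.

(2) \emph{The discrete problem.} The backprojection of $f$ is continuous and equals $\pi\beta>\sqrt q$ at $x_0$. For small $r$ there is therefore $g\in C_c^\infty(\Omega)$ with $\|g\|_1=1$ and $\langle\rho,Rg\rangle>\sqrt q$. The derivation of \eqref{eq:upper} applies to either measure $\sigma$. Use it for $u_0+tg$, with a single pixel as the pattern. This gives
\[
\limsup_h\min P_h\le\|\rho-tRg\|^2+2t\sqrt q<\|\rho\|^2=P(u_0)
\]
for small $t>0$. The last assertion follows from weak lower semicontinuity of the data norm.
\end{proof}

\section{Conclusion}\label{sec:concl}

For complete planar Radon data, the finite difference Potts model converges to a functional which combines a jump penalty with an $L^1$ penalty. It is consistent with the continuous model exactly when $\kappa_d=\kappa_c$. Otherwise it selects different images for an open dense set of data. This happens for every system of anisotropy at most $9/8$, and a quadratic term with weight $h\ll\alpha_h\ll1$ removes the discrepancy.

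We have not determined the exact values of $\kappa_d$ and $\kappa_c$. For indicator functions and Euclidean length, the quotient in \eqref{eq:kappa} has minimum $32/3$ by a recent theorem of Luo and Wei \cite{LW}. We also do not know whether any system with $S>2$ is consistent. Finally, our results describe global minimizers, and they do not say whether a particular local algorithm produces the pixel clouds.

\begin{thebibliography}{99}\small
\bibitem{AFP} L.~Ambrosio, N.~Fusco, D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{BK} Y.~Boykov, V.~Kolmogorov. Computing geodesics and minimal surfaces via graph cuts. \emph{Proc.\ ICCV}, 2003.
\bibitem{Ch95} A.~Chambolle. Image segmentation by variational methods: Mumford and Shah functional and the discrete approximations. \emph{SIAM J.\ Appl.\ Math.}\ 55, 1995.
\bibitem{Ch99} A.~Chambolle. Finite-differences discretizations of the Mumford--Shah functional. \emph{M2AN Math.\ Model.\ Numer.\ Anal.}\ 33, 1999.
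\bibitem{CO} E.~Cinti, F.~Otto. Interpolation inequalities in pattern formation. \emph{J.\ Funct.\ Anal.}\ 271, 2016.
\bibitem{CM} D.~Cioranescu, F.~Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997.
\bibitem{CLY} J.~Conlon, E.~Lieb, H.-T.~Yau. The $N^{7/5}$ law for charged bosons. \emph{Comm.\ Math.\ Phys.}\ 116, 1988.
\bibitem{DCL} E.~De~Giorgi, M.~Carriero, A.~Leaci. Existence theorem for a minimum problem with free discontinuity set. \emph{Arch.\ Ration.\ Mech.\ Anal.}\ 108, 1989.
\bibitem{FMS} M.~Fornasier, R.~March, F.~Solombrino. Existence of minimizers of the Mumford--Shah functional with singular operators and unbounded data. \emph{Ann.\ Mat.\ Pura Appl.}\ 192, 2013.
\bibitem{GMS} D.~Goldman, C.~Muratov, S.~Serfaty. The $\Gamma$-limit of the two-dimensional Ohta--Kawasaki energy. I. Droplet density. \emph{Arch.\ Ration.\ Mech.\ Anal.}\ 210, 2013.
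\bibitem{JMP} M.~Jiang, P.~Maass, T.~Page. Regularizing properties of the Mumford--Shah functional for imaging applications. \emph{Inverse Problems} 30, 2014.
\bibitem{KSW} L.~Kiefer, M.~Storath, A.~Weinmann. Iterative Potts minimization for the recovery of signals with discontinuities from indirect measurements -- the multivariate case. arXiv:1812.00862.
\bibitem{KR} E.~Klann, R.~Ramlau. Regularization properties of Mumford--Shah-type functionals with perimeter and norm constraints for linear ill-posed problems. \emph{SIAM J.\ Imaging Sci.}\ 6, 2013.
\bibitem{KMN} H.~Kn\"upfer, C.~Muratov, M.~Novaga. Low density phases in a uniformly charged liquid. \emph{Comm.\ Math.\ Phys.}\ 345, 2016.
\bibitem{LW} S.~Luo, J.~Wei. On Gamow's liquid drop model in dimension two. arXiv:2612.13277.
\bibitem{RR07} R.~Ramlau, W.~Ring. A Mumford--Shah level-set approach for the inversion and segmentation of X-ray tomography data. \emph{J.\ Comput.\ Phys.}\ 221, 2007.
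\bibitem{RR10} R.~Ramlau, W.~Ring. Regularization of ill-posed Mumford--Shah models with perimeter penalization. \emph{Inverse Problems} 26, 2010.
\bibitem{SWD} M.~Storath, A.~Weinmann, L.~Demaret. Jump-sparse and sparse recovery using Potts functionals. \emph{IEEE Trans.\ Signal Process.}\ 62, 2014.
\bibitem{SWFU} M.~Storath, A.~Weinmann, J.~Frikel, M.~Unser. Joint image reconstruction and segmentation using the Potts model. \emph{Inverse Problems} 31, 2015.
\end{thebibliography}

\end{document}
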